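# One-Shot Distributed Source Simulation: A Short Proof of the Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed source simulation, parties who cannot communicate prepare a target quantum state from a shared classical seed. The main theorem of George, Hsieh and Chitambar bounds the one-shot seed length from both sides by smooth max common information quantities. We give a short proof of such bounds for all finite-dimensional states, provided the error and the smoothing use the same distance, either the trace norm or the purified distance. Achievability follows from a variance computation and Cauchy–Schwarz, and has a smaller correction term. The converse is one operator inequality. The original statement mixes the two distances. We recover its lower bounds, but show that its upper bounds and its second-order claim are false, already for classical states. For trace-norm error $\varepsilon\in(0,1)$, an upper bound with a state-independent correction holds for every purified smoothing radius below $\varepsilon/2$ and fails for every radius above it.

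## I. Introduction

Two separated parties can create correlation without communicating only if they already share some. Wyner [1] determined the rate of shared randomness needed to generate many copies of a classical distribution, and Hayashi [2] did the same for separable quantum states.

George, Hsieh and Chitambar [3] study a single copy of a state $\rho_{AC}$. Let $C_F^\varepsilon$ and $C_{U,F}^\varepsilon$ be the least lengths of an arbitrary seed and of a uniform seed that produce $\rho_{AC}$ within trace norm $\varepsilon$. Take $\varepsilon_1,\varepsilon_2,\varepsilon\in(0,1)$ with $\varepsilon_1+\varepsilon_2\le\varepsilon$, and suppose $\rho_{AC}$ is within trace norm $\varepsilon_1$ of a separable state. Their main theorem (Section III-A of the revised version) asserts

$$C_{\max}^{\sqrt\varepsilon}\le C_F^\varepsilon\le C_{\max}^{\sqrt{\varepsilon_1}}+\mathrm{corr}(\varepsilon_2),\tag{1}$$

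$$C_{\max}^{\uparrow\uparrow,\sqrt\varepsilon}\le C_{U,F}^\varepsilon\le C_{\max}^{\uparrow\uparrow,\sqrt{\varepsilon_1}}+\mathrm{corr}(\varepsilon_2).\tag{2}$$

Here $\mathrm{corr}(\varepsilon_2)=\frac52\log\frac5{\varepsilon_2}+\frac12$, and the outer quantities are max common informations smoothed in purified distance. The theorem adds that each seed length has the same second-order term as its lower bound, if that term is of order $\sqrt n$.

*a) Brief Summary of Results.* The theorem cannot be proved as stated, because both upper bounds fail whenever $\varepsilon<2\sqrt{\varepsilon_1}$ (Theorem 3). The second-order claim fails for a shared biased bit (Proposition 7). One can repair the statement by changing the smoothing, the error criterion, or the radius. We obtain all three repairs from one short argument, for the whole parameter range above and with a correction smaller than $\mathrm{corr}(\varepsilon_2)$.

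1. Bounds (1) and (2) hold if the smoothing is over trace-norm balls of radii $\varepsilon$ and $\varepsilon_1$ (Theorem 1).
2. They hold with the original measures and radii if the error criterion is $1-F\le\varepsilon$, where $F$ is the fidelity (also Theorem 1).
3. With all definitions unchanged, the lower bounds hold as stated, and the upper bounds hold with $\varepsilon_1/2$ in place of $\sqrt{\varepsilon_1}$ (Corollary 2). The factor $1/2$ is optimal.

The first two repairs also restore the second-order claim, assuming the expansion exists near $\varepsilon$ with a continuous coefficient (Corollary 6).

*b) Contribution in Relation to Previous Work.* The achievability argument of [3] starts from the convex-splitting error exponents of Cheng and Gao [4] and passes through smooth Rényi mutual information and a cardinality bound. Its converse uses recovery maps, data processing, and an averaging formula for Rényi mutual information. Our proof needs none of these. An earlier arXiv version of [3] states an upper bound with radius $\varepsilon_1$ under the condition $2\varepsilon_1+\varepsilon_2<\varepsilon$. That is the radius in our third repair, and our counterexamples do not affect it.

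The tools in our achievability proof are known. Bounding the variance of an empirical mean is Maurey's method [5]. Approximate Carathéodory theorems were applied to separable decompositions in [6], and classical common information was related to approximate nonnegative rank in [7]. The weighted Hilbert–Schmidt norm comes from Renner's analysis of privacy amplification [8], and our estimate (8) mirrors the comparison of min-entropy with collision entropy in that setting [8], [9]. The operator we use for the fidelity is that of Fuchs and Caves [10].

The closest covering results are the second-moment convex split lemmas of Sen [11], Gour [12], and Shteyner, Gangwar and Gour [13]. Lemma 4 can also be deduced from these together with (8), and we do not claim it as a new covering estimate. That route works on a state with $M$ auxiliary registers and then compares divergences with one another and with distances. We instead rewrite the max common information as an operator inequality between product states and a reference state. The whole proof then takes place on $A\otimes C$ and uses no divergence. Our contribution is this direct proof, together with the counterexamples and the optimal radius.

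*c) Structure of Paper.* Section II gives the definitions and Section III states the results. Section IV contains the entire proof of the one-shot bounds. Sections V and VI treat the asymptotics and the counterexamples, and Section VII covers more than two receivers.

## II. Technical Background & Notation

*a) States and Distances.* Hilbert spaces are finite-dimensional, states are normalized, logarithms are base two, and $\inf\emptyset=+\infty$. We write $\|Y\|_2^2=\operatorname{Tr}Y^*Y$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The letter $d$ denotes one of the two metrics

$$\mathrm{L1}(\rho,\sigma)=\|\rho-\sigma\|_1,\qquad P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)}.$$

Neither increases under a measurement, and the Fuchs–van de Graaf inequalities give

$$P(\rho,\sigma)^2\le\|\rho-\sigma\|_1\le2P(\rho,\sigma).\tag{3}$$

See [14] for these standard facts. Of them, Theorem 1 uses only the triangle inequality.

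*b) Operational Quantities.* A *decomposition of size $M$* of a state $\sigma_{AC}$ is an expression

$$\sigma=\sum_{x=1}^Mp(x)\sigma^x,\qquad\sigma^x=\sigma_A^x\otimes\sigma_C^x,$$

where $p$ is a strictly positive probability distribution and the product states $\sigma^x$ may repeat. It describes the protocol in which both parties receive $x\sim p$ and prepare their own factor. Equivalently, it describes the Markov chain $A-X-C$ with state $\sigma_{XAC}=\sum_xp(x)|x\rangle\langle x|\otimes\sigma^x$.

Fix a target $\rho_{AC}$. The *correlation of formation* $C_F^{\varepsilon,d}$ is the least $\log M$ over decompositions of states $\sigma$ with $d(\rho,\sigma)\le\varepsilon$. Requiring $p$ to be uniform defines $C_{U,F}^{\varepsilon,d}$.

*c) Max Wyner Common Information Quantities.* In [3], $C_{\max}(\sigma)$ is the least $\log\lambda$ such that $\sigma_{XAC}\le\lambda\,\sigma_X\otimes\tau_{AC}$ for some such Markov chain and some state $\tau$. Requiring $\tau=\sigma$ defines $C_{\max}^{\uparrow\uparrow}(\sigma)$. Both sides of this inequality are block diagonal in $x$, and $p(x)$ cancels in each block. Thus, with infima over decompositions of $\sigma$,

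$$\begin{aligned}C_{\max}(\sigma)&=\inf\{\log\lambda:\ \text{for some state }\tau,\ \sigma^x\le\lambda\tau\text{ for all }x\},\\ C_{\max}^{\uparrow\uparrow}(\sigma)&=\inf\{\log\lambda:\ \sigma^x\le\lambda\sigma\text{ for all }x\}.\end{aligned}\tag{4}$$

Taking traces shows that $\lambda\ge1$. The smooth quantities $C_{\max}^{\varepsilon,d}$ and $C_{\max}^{\uparrow\uparrow,\varepsilon,d}$ are the infima of (4) over states $\sigma$ with $d(\rho,\sigma)\le\varepsilon$. By definition,

$$C_{\max}^{\varepsilon,d}\le C_{\max}^{\uparrow\uparrow,\varepsilon,d},\qquad C_F^{\varepsilon,d}\le C_{U,F}^{\varepsilon,d}.\tag{5}$$

In (1) and (2), the seed lengths use $d=\mathrm{L1}$ and the smooth quantities use $d=P$. Two further conventions of [3] leave the values unchanged.

- The smoothing there admits subnormalized operators $s\sigma$ with $0<s\le1$. This scaling multiplies the fidelity with $\rho$ by $s$, preserves $C_{\max}$, and adds $\log(1/s)$ to $C_{\max}^{\uparrow\uparrow}$. It therefore never helps.
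- The decompositions in (4) are there limited to size $|A|^2|C|^2$. By Carathéodory's theorem, $\sigma$ is a mixture of at most that many of the same $\sigma^x$, and the inequalities in (4) do not involve the weights.

## III. Main Results and Summary of Technical Barriers

**Theorem 1.** *Let $\rho_{AC}$ be any state and $d\in\{\mathrm{L1},P\}$. If $\varepsilon_1\ge0$, $\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2\le\varepsilon<1$, then*

$$C_{\max}^{\varepsilon,d}\le C_F^{\varepsilon,d}\le C_{\max}^{\varepsilon_1,d}+2\log\frac1{\varepsilon_2},\tag{6}$$

$$C_{\max}^{\uparrow\uparrow,\varepsilon,d}\le C_{U,F}^{\varepsilon,d}\le C_{\max}^{\uparrow\uparrow,\varepsilon_1,d}+2\log\frac1{\varepsilon_2}.\tag{7}$$

*The upper bound in (6) also holds for $C_{U,F}^{\varepsilon,d}$.*

*Proof.* The upper bounds follow from (5) and inequality (10) in Section IV-A. The lower bounds are Lemma 5. ∎

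All terms are finite when some separable state lies within $d$-distance $\varepsilon_1$ of $\rho$. For $d=\mathrm{L1}$, this is the hypothesis of [3], and Theorem 1 is the first repair.

For the second repair, note that $\sqrt\varepsilon-\sqrt{\varepsilon_1}\ge(\varepsilon-\varepsilon_1)/2\ge\varepsilon_2/2$. We may therefore apply Theorem 1 with $d=P$ and parameters $(\sqrt{\varepsilon_1},\varepsilon_2/2,\sqrt\varepsilon)$. This gives (1) and (2) for the error criterion $1-F\le\varepsilon$, with correction $2\log(2/\varepsilon_2)<\mathrm{corr}(\varepsilon_2)$.

The third repair keeps all the quantities of [3].

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$C_{\max}^{\sqrt\varepsilon,P}\le C_F^{\varepsilon,\mathrm{L1}}\le C_{\max}^{\varepsilon_1/2,P}+2\log\frac1{\varepsilon_2},$$

$$C_{\max}^{\uparrow\uparrow,\sqrt\varepsilon,P}\le C_{U,F}^{\varepsilon,\mathrm{L1}}\le C_{\max}^{\uparrow\uparrow,\varepsilon_1/2,P}+2\log\frac1{\varepsilon_2}.$$

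*Proof.* By (3), the L1 ball of radius $\eta$ contains the purified ball of radius $\eta/2$ and lies in the purified ball of radius $\sqrt\eta$. Apply Theorem 1 with $d=\mathrm{L1}$. ∎

So every purified radius $r<\varepsilon/2$ gives an upper bound, with correction $2\log\frac1{\varepsilon-2r}$. The next result, proved in Section VI, shows that no radius above $\varepsilon/2$ works with any state-independent correction.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $r\in(\varepsilon/2,1)$. For every integer $M\ge1$ there is a classical state $\rho_{AC}$ with*

$$C_{\max}^{r,P}=C_{\max}^{\uparrow\uparrow,r,P}=0\qquad\text{and}\qquad C_{U,F}^{\varepsilon,\mathrm{L1}}\ge C_F^{\varepsilon,\mathrm{L1}}>\log M.$$

Classical states are separable, so they satisfy the hypothesis of [3]. Taking $r=\sqrt{\varepsilon_1}$ refutes the upper bounds in (1) and (2) whenever $\varepsilon<2\sqrt{\varepsilon_1}$.

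*The gap in the original argument.* In the final chain of inequalities of the achievability proof in [3], a minimum over the L1 ball of radius $\varepsilon_1$ is bounded above by a minimum over the purified ball of radius $\sqrt{\varepsilon_1}$. By (3) the second ball is the larger one, so the inequality goes the other way.

## IV. Derivation of One-Shot Rate

### A. Achievability

**Lemma 4.** *Let $\sigma=\sum_xp(x)\sigma^x$ be a finite mixture of states with positive weights. Suppose $\sigma^x\le\lambda\tau$ for all $x$, where $\tau$ is a state. Let $\delta\in(0,1)$ and $M=\lfloor\lambda/\delta^2\rfloor$. Then there are $x_1,\dots,x_M$ such that $\omega=\frac1M\sum_i\sigma^{x_i}$ satisfies $\|\omega-\sigma\|_1\le\delta$ and $P(\omega,\sigma)\le\delta$.*

*Proof.* Note that $M\ge1$ and $M\ge(\lambda-1)/\delta^2$. Negative powers of $\sigma$ are taken on its support, which contains the support of every $\sigma^x$.

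Put $K_x=\sigma^{-1/4}\sigma^x\sigma^{-1/4}$. Then $0\le K_x\le\lambda\sigma^{-1/4}\tau\sigma^{-1/4}$, and $\mathbb EK_x=\sigma^{1/2}$ for $x\sim p$. Bounding one factor of $K_x^2$ and averaging the other gives

$$\mathbb E\operatorname{Tr}K_x^2\le\lambda\operatorname{Tr}\big[\sigma^{1/2}\,\sigma^{-1/4}\tau\sigma^{-1/4}\big]\le\lambda.\tag{8}$$

Draw $x_1,\dots,x_M$ independently from $p$ and let $K=\frac1M\sum_iK_{x_i}-\sigma^{1/2}$. Variances of independent terms add, so

$$\mathbb E\|K\|_2^2=\frac{\mathbb E\operatorname{Tr}K_x^2-1}{M}\le\delta^2.$$

Fix a sample with $\|K\|_2\le\delta$. Since $\omega-\sigma=\sigma^{1/4}K\sigma^{1/4}$, two applications of Cauchy–Schwarz give, for every Hermitian $G$,

$$\operatorname{Tr}G(\omega-\sigma)\le\delta\sqrt{\operatorname{Tr}\big[(G\sigma^{1/2})^2\big]}\le\delta\sqrt{\operatorname{Tr}\sigma G^2}.\tag{9}$$

The choice $G=\operatorname{sgn}(\omega-\sigma)$ yields $\|\omega-\sigma\|_1\le\delta$.

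For the purified distance, work on the support of $\sigma$ and let $T=\sigma^{-1/2}(\sigma^{1/2}\omega\sigma^{1/2})^{1/2}\sigma^{-1/2}\ge0$. Then $T\sigma T=\omega$ and $\operatorname{Tr}\sigma T=\sqrt F$, where $F=F(\omega,\sigma)$. For $G=T-\mathbb 1$ we have

$$\operatorname{Tr}G(\omega-\sigma)=\operatorname{Tr}\sigma G^2(T+\mathbb 1)\ge\operatorname{Tr}\sigma G^2,$$

so (9) forces $\operatorname{Tr}\sigma G^2\le\delta^2$. Finally, $\operatorname{Tr}\sigma G^2=2-2\sqrt F\ge1-F$. ∎

Now take a state $\sigma$ with $d(\rho,\sigma)\le\varepsilon_1$ and a decomposition with $\sigma^x\le\lambda\tau$. Lemma 4 with $\delta=\varepsilon_2$ gives a uniform mixture $\omega$ of at most $\lambda/\varepsilon_2^2$ product states. The triangle inequality gives $d(\rho,\omega)\le\varepsilon$. Taking the infimum over all these choices, we obtain

$$C_{U,F}^{\varepsilon,d}\le C_{\max}^{\varepsilon_1,d}+2\log\frac1{\varepsilon_2}.\tag{10}$$

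If no such choice exists, the right side is infinite and (10) is trivial.

### B. Converse

**Lemma 5.** *For every state $\rho_{AC}$, every $\varepsilon\ge0$ and either $d$, we have $C_{\max}^{\varepsilon,d}\le C_F^{\varepsilon,d}$ and $C_{\max}^{\uparrow\uparrow,\varepsilon,d}\le C_{U,F}^{\varepsilon,d}$.*

*Proof.* Take a decomposition of size $M$ of a state $\sigma$ with $d(\rho,\sigma)\le\varepsilon$, and put $\tau=\frac1M\sum_x\sigma^x$. Then $\sigma^x\le M\tau$ for all $x$, so $C_{\max}(\sigma)\le\log M$ by (4). If $p$ is uniform, then $\tau=\sigma$, so $C_{\max}^{\uparrow\uparrow}(\sigma)\le\log M$. ∎

This completes the proof of Theorem 1.

## V. On Asymptotics of One-Shot Distributed Source Simulation

In this section the target is $\rho^{\otimes n}$. The symbols $Q,Q'$ range over the four quantities $C_{\max}$, $C_{\max}^{\uparrow\uparrow}$, $C_F$ and $C_{U,F}$.

**Corollary 6.** *Fix $d$ and $\varepsilon\in(0,1)$. Suppose some $Q$ satisfies*

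$$Q^{\eta,d}=nR+\sqrt n\,b(\eta)+o(\sqrt n)$$

*for every $\eta$ in a neighbourhood of $\varepsilon$, where $R$ is a real constant and $b$ is continuous at $\varepsilon$. Then all four quantities have this expansion at $\eta=\varepsilon$.*

*Proof.* By (5) and Lemma 5, every quantity lies between $C_{\max}$ and $C_{U,F}$ at the same radius. Hence (10) gives, for small $\delta>0$ and every $Q'$,

$$Q^{\varepsilon+\delta,d}-2\log\tfrac1\delta\le Q'^{\,\varepsilon,d}\le Q^{\varepsilon-\delta,d}+2\log\tfrac1\delta.$$

Subtract $nR$, divide by $\sqrt n$, let $n\to\infty$, and then let $\delta\to0$. ∎

Under this hypothesis, uniform and non-uniform seeds agree to second order, which is a question raised in [3]. The two distances, however, give different second-order terms. Let $\Phi$ be the standard normal distribution function.

**Proposition 7.** *Let $\rho=\sum_{y\in\{0,1\}}p(y)|yy\rangle\langle yy|$ with $p(0)\notin\{0,\frac12,1\}$. Let $H$ and $V>0$ be the mean and variance of $-\log p(y)$ under $p$. For every $Q$ and every $\varepsilon\in(0,1)$,*

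$$Q^{\varepsilon,\mathrm{L1}}=nH-\sqrt{nV}\,\Phi^{-1}(\varepsilon/2)+o(\sqrt n),$$

$$Q^{\sqrt\varepsilon,P}=nH-\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$

*Proof.* By Corollary 6 it suffices to treat $Q=C_F$. Fix $s\in\mathbb R$, and set

$$t=2^{-nH-s\sqrt{nV}},\qquad S=\{y\in\{0,1\}^n:p^n(y)>t\}.$$

Then $|S|\le1/t$, and $1-p^n(S)\to\Phi(-s)$ by the central limit theorem. Conditioning $\rho^{\otimes n}$ on $S$ gives a mixture $\omega$ of $|S|$ product states with

$$\tfrac12\|\rho^{\otimes n}-\omega\|_1=P(\rho^{\otimes n},\omega)^2=1-p^n(S).$$

Conversely, let $\omega$ be any mixture of $M\le1/(nt)$ product states. Measuring in the standard basis gives the outcome $(y,y)$ with probability $w(y)=\sum_xq(x)a_x(y)c_x(y)$, for some distributions $q,a_x,c_x$. Subadditivity of the square root and Cauchy–Schwarz give

$$\sum_y\sqrt{w(y)}\le\sum_x\sqrt{q(x)}\sum_y\sqrt{a_x(y)c_x(y)}\le\sqrt M.$$

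Therefore $\sum_{y\notin S}\sqrt{p^n(y)w(y)}\le\sqrt{tM}\le n^{-1/2}$. It follows that

$$\tfrac12\|\rho^{\otimes n}-\omega\|_1\ge\sum_{y\notin S}\big(p^n(y)-\min\{p^n(y),w(y)\}\big)\ge1-p^n(S)-n^{-1/2},$$

$$\sqrt{F(\rho^{\otimes n},\omega)}\le\sum_y\sqrt{p^n(y)w(y)}\le\sqrt{p^n(S)}+n^{-1/2}.$$

So for large $n$, the cost $C_F^{\varepsilon,\mathrm{L1}}$ is at most $\log(1/t)$ if $\Phi(-s)<\varepsilon/2$, and at least $\log(1/t)-\log n$ if $\Phi(-s)>\varepsilon/2$. The same holds for $C_F^{\sqrt\varepsilon,P}$ with $\varepsilon$ in place of $\varepsilon/2$. Letting $s$ approach each threshold from both sides proves the expansions. ∎

For this state, each seed length in (1) and (2) exceeds its lower bound by

$$\sqrt{nV}\,\big[\Phi^{-1}(\varepsilon)-\Phi^{-1}(\varepsilon/2)\big]+o(\sqrt n).$$

The bracket is positive, which contradicts the second-order claim of [3].

## VI. On the Optimal Smoothing Radius

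The example is modelled on the index function from communication complexity. We perturb a product distribution at one coordinate of Alice's string, and only Charlie knows which.

*Proof of Theorem 3.* Let $\theta=(1-r)/2$ and let $N$ be large. Alice holds $z\in\{0,1\}^N$ and Charlie holds $j\in\{1,\dots,N\}$. Under the product distribution $\sigma$, the index $j$ is uniform and the bits of $z$ are independent, each equal to $1$ with probability $\theta$. Obtain $\rho$ from $\sigma$ by flipping the bit $z_j$. Then

$$F(\rho,\sigma)=4\theta(1-\theta)=1-r^2,\qquad\rho\le\sigma/\theta.$$

Thus $P(\rho,\sigma)=r$. Since $\sigma$ is a product state, both smooth quantities vanish.

Consider any mixture of at most $M$ product states. Measuring in the standard basis does not increase its distance from $\rho$, so we may assume it is a distribution $\omega(z,j)=\sum_xq(x)a_x(z)c_x(j)$. Define

$$J=\{j:c_x(j)\le N^{-1/2}\text{ for all }x\},\qquad f_x(z)=\sum_{j\in J}c_x(j)z_j,$$

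$$Z=\{z:f_x(z)\le\theta+N^{-1/8}\text{ for all }x\}.$$

Each $x$ excludes at most $\sqrt N$ indices from $J$, so $\rho(j\notin J)\le MN^{-1/2}$. Under $\sigma$, each $f_x$ has mean at most $\theta$ and variance at most $\sum_{j\in J}c_x(j)^2\le N^{-1/2}$. Chebyshev's inequality, a union bound, and $\rho\le\sigma/\theta$ then give $\rho(z\notin Z)\le MN^{-1/4}/\theta$.

For the event $E=\{z\in Z,\ j\in J,\ z_j=1\}$ we obtain

$$\omega(E)=\sum_xq(x)\sum_{z\in Z}a_x(z)f_x(z)\le\theta+N^{-1/8},$$

$$\rho(E)\ge1-\theta-MN^{-1/2}-MN^{-1/4}/\theta.$$

Hence $\|\rho-\omega\|_1\ge2(\rho(E)-\omega(E))\ge2r-o(1)$ as $N\to\infty$, uniformly in $\omega$. Since $2r>\varepsilon$, we have $C_F^{\varepsilon,\mathrm{L1}}>\log M$ for large $N$. ∎

## VII. Extending to Many Receivers

Section IV never uses the tensor structure of the states $\sigma^x$. It only selects among them and averages them. Theorem 1 and Corollaries 2 and 6 therefore hold for any number $m$ of receivers, with the same constants, when decompositions use states $\sigma_{A_1}^x\otimes\cdots\otimes\sigma_{A_m}^x$.

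## VIII. Conclusion and Open Problems

The one-shot characterization rests on two facts. Any $M$ states are dominated by $M$ times their average. Conversely, a mixture of states dominated by $\lambda\tau$ is within $\delta$ of an average of at most $\lambda/\delta^2$ of them. These facts give near-tight bounds when the error and the smoothing both use the trace norm or both use the purified distance. With trace-norm error $\varepsilon$ and purified smoothing, the threshold radius for a state-independent correction is $\varepsilon/2$.

We have not decided what happens at that exact radius, or whether the coefficient $2$ in $2\log(1/\varepsilon_2)$ is optimal. Nor have we established a second-order expansion for general separable states. By Corollary 6, finding one with a continuous coefficient for any of the four quantities would give it for all four.
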